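\documentclass[a4paper]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\M}{\mathsf{M}}
\newcommand{\Ch}{\mathsf{C}}
\newcommand{\F}{\mathbb{F}}

\begin{document}

\title{The Smallest Universal Spaces for Decoding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
D'Oliveira and Firer showed that the Hamming cube is universal for decoding. We determine how small a universal space can be: the smallest metric space that contains every $n$-point metric, up to decoding equivalence, has $2^{\frac23 n\log n+O(n)}$ points.

Counting the decoders gives only the constant $\frac12$ in place of $\frac23$. We show that $\frac12$ is the right leading constant if the metrics have no ties, and also if the universal space may be an arbitrary channel. Thus, for large $n$, a smallest channel containing the decoders of all metrizable channels on $n$ symbols is not itself metrizable.
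\end{abstract}

keywords: Coding Theory; Decoding Equivalence; Universal Metric Spaces; Labeling Schemes.

\section{Introduction}

The Hamming metric owes its place in Coding Theory to the binary symmetric channel, over which the nearest codewords are the most likely ones. A channel for which some metric has this property is called metrizable (see \cite{FW,DF}). D'Oliveira and Firer \cite{DF} proved that every finite metric is decoding equivalent to a subspace of a Hamming cube. A single large cube therefore contains the decoders of all metrizable channels on $n$ symbols.

Such a cube has $2^{\Omega(n^2)}$ points (see Section \ref{sec:lower}). We ask how far this can be improved when the cube is replaced by any other space. Let $\M(n)$ be the least size of a metric space that contains every $n$-point metric up to decoding equivalence. Our main result is\footnote{Logarithms are in base $2$. Error terms may have either sign.}
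\[ \log \M(n)=\tfrac23\, n\log n+O(n). \]

There are only $2^{(\frac12+o(1))n^2\log n}$ equivalence classes, so counting them gives the constant $\frac12$. Our second result explains the difference. Let $\M_0(n)$ be the least size when only metrics without ties must be contained. Let $\Ch(n)$ be the least size of a channel, metrizable or not, that contains the decoders of all metrizable channels on $n$ symbols, ties included. Then both $\log\M_0(n)$ and $\log\Ch(n)$ equal
\[ \tfrac12\, n\log n+O(n\log\log n). \]
The larger constant appears when ties have to be reproduced by a symmetric distance.

Earlier work on these embeddings fixes the geometry and minimizes the dimension: see \cite{DF2} for the Hamming cube, and \cite{BL,CI} for order-preserving maps into Euclidean space.\footnote{In \cite{CI} an embedding up to decoding equivalence is called a triplet ordinal embedding. The classes of metrics without ties are the concordant ranking systems of \cite{BD}.} We know of no earlier study of $\M(n)$. The count in \cite{CI} and a splitting argument in the spirit of Moon \cite{Moon} place its constant between $\frac12$ and $1$, as we recall in Section \ref{sec:hosts}.

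The closest analogue is the theory of universal graphs \cite{Moon,KNR,EGG}. For induced subgraphs, counting is asymptotically exact for the class of all graphs \cite{Alon}. It also gives the right leading constant in the exponent for every hereditary class with $2^{\Omega(n^2)}$ members \cite{BEGS}, although it can fail for much smaller classes \cite{HH}. Our main result shows that it fails for the class of all metrics.

\medskip
The sections are arranged as follows.

Section \ref{sec:hosts} contains the definitions and the two elementary bounds.

In Section \ref{sec:lower} we prove the lower bound on $\M(n)$, using a third of the points to force the order of all distances among the others.

In Section \ref{sec:upper} we construct a space that matches this bound.

In Section \ref{sec:free} we treat metrics without ties and universal channels.

In Section \ref{sec:linear} we answer the same question for linear embeddings of translation invariant metrics over $\F_2^k$, where it is much easier.

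\section{Distances, Channels and Labels}\label{sec:hosts}

Let $[n]=\{1,\dots,n\}$, with $n\ge4$. We write $uv$ for the pair $\{u,v\}$, $u\neq v$. Two distances over $[n]$ are \emph{decoding equivalent} if, for every code and every received point, they have the same set of nearest codewords. By \cite[Proposition 1]{DF}, this holds exactly when they order the distances from each point in the same way, ties included.

\begin{definition}
A metric space $(U,D)$ \emph{contains} a metric $d$ over $[n]$ if there is a map $f:[n]\to U$ such that, for all $x,y,v\in[n]$,
\begin{equation}\label{eq:contain}
d(x,v)<d(y,v)\iff D(f(x),f(v))<D(f(y),f(v)).
\end{equation}
The metric $d$ is \emph{tie-free} if $d(x,v)\ne d(y,v)$ for all $v$ and all $x\neq y$. We denote by $\M(n)$ the least size of a metric space containing all metrics over $[n]$, and by $\M_0(n)$ the least size of one containing all the tie-free ones.
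\end{definition}

Taking $x=v$ in \eqref{eq:contain} shows that $f$ is injective.

A \emph{channel} over a finite set is a square stochastic matrix, where $P(v|x)$ is the probability of receiving $v$ when $x$ is sent. It is \emph{matched} to $d$ if $P(v|x)>P(v|y)\Leftrightarrow d(x,v)<d(y,v)$, and \emph{metrizable} if it is matched to some metric.

\begin{definition}
A channel $Q$ over $U$ \emph{contains the decoder} of a channel $P$ over $[n]$ if there is an injection $f:[n]\to U$ such that, for all $x,y,v\in[n]$,
\[ P(v|x)>P(v|y)\iff Q(f(v)|f(x))>Q(f(v)|f(y)). \]
We denote by $\Ch(n)$ the least $|U|$ for which some channel over $U$ contains the decoders of all metrizable channels over $[n]$.
\end{definition}

Given numbers $\rho(a,b)\ge1$ for all distinct $a,b\in U$, we obtain a channel by setting
\begin{equation}\label{eq:channel}
Q(b|a)=\frac{2^{-\rho(a,b)}}{|U|}\quad(a\ne b),\qquad Q(a|a)=1-\sum_{b\ne a}Q(b|a).
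\end{equation}
Its diagonal entries exceed $\frac12$, and its other entries are below $\frac12$. If $\rho$ is a multiple of a metric, then $Q$ is matched to that metric. So every metric is matched to a channel, as observed in \cite{FW}. It follows that $\M(n)$ is also the least size of a \emph{metrizable} channel containing the decoders of all metrizable channels over $[n]$.

It will help to think of the length of a pair as a time.

\begin{definition}
A \emph{schedule} of $d$ is a real function $t$ on the pairs such that $d(x,v)<d(y,v)\Leftrightarrow t(xv)<t(yv)$ whenever $x,y\ne v$.

A \emph{labeling scheme} for a family of metrics over $[n]$ is a finite set $U$ of labels and a partial real function $\Delta$ on the unordered pairs of labels, with the following property. For every $d$ in the family there are distinct labels $\ell(1),\dots,\ell(n)$ such that $uv\mapsto\Delta(\ell(u),\ell(v))$ is a schedule of $d$.
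\end{definition}

Fix a strictly increasing map $\phi:\mathbb R\to(1,2)$. A symmetric function that vanishes on the diagonal and takes values in $[1,2]$ elsewhere is a metric. Hence every real function $t$ on the pairs is a schedule of a metric, namely $\phi\circ t$. This is the squeezing argument of \cite{FW,DF}. It also gives the usual passage from labels to universal objects \cite{KNR}.

\begin{proposition}\label{pro:labels}
If a family has a labeling scheme with label set $U$, then some metric on $U$ contains every member of the family.
\end{proposition}

\begin{proof}
For distinct labels put $D=\phi\circ\Delta$ where $\Delta$ is defined, and $D=2$ otherwise. Then $f=\ell$ satisfies \eqref{eq:contain}. \qed
\end{proof}

\begin{example}\label{exa:trivial}
Every metric has a schedule with values in $\{0,\dots,n^2-1\}$. Write $t(uv)$ with two digits in base $n$. Give the first digit to the smaller endpoint and the second to the larger. A label consists of the name of a point and its $n-1$ digits, so $\M(n)\le n^n$.
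\end{example}

\begin{proposition}\label{pro:count}
Each of $\M(n)$, $\M_0(n)$ and $\Ch(n)$ is at least $2^{\frac12n\log n-O(n)}$.
\end{proposition}

\begin{proof}
We use the count in \cite[proof of Theorem 3.1]{CI}. Order the pairs by their smaller endpoint, and arbitrarily among those with the same smaller endpoint. This gives $\prod_{i=1}^{n-1}i!=2^{\frac12n^2\log n-O(n^2)}$ inequivalent tie-free metrics. Each of the $|U|^n$ maps $[n]\to U$ serves at most one of these metrics, or at most one of their matched channels. \qed
\end{proof}

\section{Forcing an Order with Ties}\label{sec:lower}

Condition \eqref{eq:contain} only compares pairs with a common point. A tie, however, copies the length of a pair to a pair through an auxiliary point, where it can be compared with other such copies. We use this to force a total order on the pairs of a large subset. We then count the maps on that subset alone, as in lower bounds for distance labeling \cite{GPPR}.

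\begin{theorem}\label{teo:lower}
If $k\ge1$ and $n\ge 3k+1$, then $\M(n)\ge(2k^2/e^2)^k$. In particular,
\[ \log\M(n)\ge\tfrac23\,n\log n-O(n). \]
\end{theorem}

\begin{proof}
Every metric extends to a larger set, so we may assume that $n=3k+1$. Let $s=2k+1$. Our points are the elements of $S=\mathbb Z_s$ and $k$ auxiliary points $w_1,\dots,w_k$. Each pair in $S$ can be written in exactly one way as $\{x,x+j\}$ with $j\in[k]$. We call $x$ its \emph{tail}.

Choose a permutation $\pi_x$ of $[k]$ for every $x\in S$, and a bijection $\sigma_i:S\to[s]$ for every $i\in[k]$. The pairs $e(i,x)=\{x,x+\pi_x(i)\}$ run once through all pairs in $S$. Set
\begin{align*}
t(e(i,x))=t(xw_i)&=(i-1)(s+1)+\sigma_i(x) &&(i\in[k],\ x\in S),\\
t(w_iw_{i+1})&=i(s+1) &&(1\le i<k),
\end{align*}
and give distinct negative values to the remaining pairs $w_iw_j$. Let $d$ be a metric with schedule $t$.

Suppose that $(U,D)$ contains $d$ by means of $f$, and write $D_f(xy)=D(f(x),f(y))$. Condition \eqref{eq:contain} at the point $x$ gives
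\[ D_f(e(i,x))=D_f(xw_i). \]
At the point $w_i$ it shows that $D_f(xw_i)$ increases strictly with $\sigma_i(x)$. At $w_i$ and $w_{i+1}$ together it gives
\[ D_f(xw_i)<D_f(w_iw_{i+1})<D_f(yw_{i+1})\qquad(x,y\in S). \]
Thus $D_f$ takes distinct values on the $ks$ pairs $e(i,x)$, and sorts them first by $i$ and then by $\sigma_i(x)$.

This sorted list depends only on the restriction of $f$ to $S$, and it determines all our choices. Indeed, in its $i$th block of $s$ consecutive pairs, the order of the tails gives $\sigma_i$, and the pair with tail $x$ gives $\pi_x(i)$. If $(U,D)$ contains all metrics, it follows that
\[ |U|^s\ge (k!)^s(s!)^k. \]
Since $m!\ge(m/e)^m$, we get $|U|\ge(k/e)^k(s/e)^k\ge(2k^2/e^2)^k$. For the last assertion take $k=\lfloor(n-1)/3\rfloor$. \qed
\end{proof}

\begin{example}
Let $k=2$, let every $\pi_x$ be the identity, and let $\sigma_1$ list $\mathbb Z_5$ as $0,2,4,1,3$. No decoder compares the disjoint pairs $\{0,1\}$ and $\{2,3\}$, but every embedding satisfies
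\[ D_f(\{0,1\})=D_f(\{0,w_1\})<D_f(\{2,w_1\})=D_f(\{2,3\}). \]
\end{example}

In these metrics no point is at the same distance from three others, so ties between two codewords already force the bound. The proof also shows that $D$ takes at least $k(2k+1)$ nonzero values. A Hamming cube containing all metrics over $[n]$ therefore has $2^{\Omega(n^2)}$ points.

\section{Constructing a Small Universal Space}\label{sec:upper}

We now give a labeling scheme in which a point spends, on average, $\frac23\log n+O(1)$ bits on each of its pairs. We first choose a schedule whose times are easy to describe.

Fix a metric $d$ over $[n]$. Among its schedules with positive integer values, let $t$ have the least sum.\footnote{Scheduling everything as early as possible is the idea of the Cartier--Foata normal form \cite{CF}.} We call $t(uv)$ the \emph{level} of $uv$. Let $E_i$ be the set of pairs of level $i$, let $V_i$ be the set of their endpoints, and let $H$ be the largest level. Each point lies in at most $n-1$ of the sets $V_i$, so
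\begin{equation}\label{eq:widths}
\sum_i|V_i|\le n^2.
\end{equation}

\begin{lemma}\label{lem:touch}
For $i\ge2$, every connected component of the graph $(V_i,E_i)$ meets $V_{i-1}$. In particular, $V_1,\dots,V_H$ are nonempty.
\end{lemma}

\begin{proof}
Suppose that a component avoids $V_{i-1}$, and lower all its pairs to level $i-1$. At each of its points, all pairs of level $i$ move together, and there was no pair of level $i-1$. So no comparison changes, and we have a schedule with a smaller sum. \qed
\end{proof}

\begin{definition}
A \emph{run} of a point $v$ is a maximal set $R$ of consecutive integers $i$ with $v\in V_i$. The \emph{pairs of the run} are the pairs $uv$ with $t(uv)\in R$. The run is \emph{short} if it has only one pair and $1\notin R$. Otherwise it is \emph{long}.
\end{definition}

Each pair belongs to two runs, one at each endpoint. We call that end of the pair short or long accordingly.

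\begin{lemma}\label{lem:entry}
In every run starting at a level $i\ge2$ we can choose a pair of level $i$, called its \emph{entry}, so that the following holds. If $uv$ is the entry of a run of $v$, then the run of $u$ to which $uv$ belongs is long, and $uv$ is not its entry.
\end{lemma}

\begin{proof}
A run of $v$ starts at $i$ exactly when $v\in V_i\setminus V_{i-1}$. By Lemma \ref{lem:touch}, $v$ has a neighbor $u$ in the graph $(V_i,E_i)$ that is one step closer to $V_i\cap V_{i-1}$. Take $uv$ as the entry.

If $u\in V_{i-1}$, the run of $u$ has a pair of level $i-1$, and its entry, if any, has level below $i$. Otherwise the run of $u$ also starts at $i$. Its entry leads to a point still closer to $V_i\cap V_{i-1}$, and so differs from $uv$. In both cases the run has at least two pairs, and $uv$ is not its entry. \qed
\end{proof}

The only pair of a short run is its entry, so \emph{every pair has a long end}. Each point will store the times of its long runs. The two ends of a pair will share a pointer to one of these times.

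Large levels are few, which makes their times cheap to store. Small levels are shared by few points, which makes their pointers cheap. To balance the two costs, let $p=\lceil n^{1/6}\rceil$. The \emph{type} $j(i)$ of a level $i\in[H]$, and of its pairs, is the least $j\in\{1,2,3\}$ with $|V_i|\le p^{2j}$. Thus
\[ p^{2j(i)-2}\le|V_i|\le p^{2j(i)}. \]
Put $h(i)=\max\{j(i),j(i+1)\}$ for $i<H$, and $h(H)=j(H)$. Let $\tau(0)=0$ and
\begin{equation}\label{eq:tau}
\tau(i)=\text{the least multiple of $p^{2h(i)-2}$ greater than $\tau(i-1)$.}
\end{equation}
Since $\tau$ is strictly increasing, $\tau\circ t$ is a schedule of $d$. Moreover, $\tau(i)-\tau(i-1)\le|V_i|+|V_{i+1}|$, so $\tau(H)\le2n^2$ by \eqref{eq:widths}.

\begin{theorem}\label{teo:main}
We have $\log\M(n)=\frac23\,n\log n+O(n)$.
\end{theorem}

\begin{proof}
The lower bound is Theorem \ref{teo:lower}. For the upper bound we construct labels consisting of a \emph{header} of $O(n)$ bits and a \emph{body} of at most $4n+2$ digits in base $p$. Since $p\le2n^{1/6}$, there are $2^{\frac23n\log n+O(n)}$ such labels, and Proposition \ref{pro:labels} will finish the proof. The header of $v$ begins with the name $v$.

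\smallskip
\emph{Step 1: the times.} Let $L(v)$ be the union of the long runs of $v$, so that $|L(v)|<n$. For each $i\in L(v)$, in increasing order, the header records $j(i)$, $h(i)$ and whether $i$ starts a run. It does not record $i$ itself. If $i$ starts a run, write
\[ \tau(i)=\alpha_i\,p^6+\beta_i\,p^{2h(i)-2},\qquad 0\le\beta_i<p^{8-2h(i)}. \]
The body receives the $8-2h(i)$ digits of $\beta_i$. The integers $\alpha_i$ form a nondecreasing sequence in $[0,2n]$. The header stores its first term and its successive differences in unary, using $O(n)$ bits.\footnote{This is the Elias--Fano representation of a sorted list \cite{Elias}.}

The remaining times of a run follow from \eqref{eq:tau}. Hence the label of $v$ determines the list of the $\tau(i)$, $i\in L(v)$, with their types.

\smallskip
\emph{Step 2: the pointers.} Positions in a set are counted in increasing order, starting from $0$.

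Suppose that $uv$ is short at $v$, and so long at $u$. Let $r(uv)$ be the position of $t(uv)$ in $L(u)$. As $r(uv)<n\le p^6$, it can be written with six digits.

Suppose instead that $uv$ is long at both ends and has type $j$. Let $L_j(u,v)$ be the set of levels of type $j$ in $L(u)\cap L(v)$. Write the position of $t(uv)$ in this set as
\[ q(uv)\,p^{2j}+r(uv),\qquad 0\le r(uv)<p^{2j}, \]
so that $r(uv)$ has $2j$ digits. Both headers store $q(uv)$ in unary. This takes $O(n)$ bits in each header, because for a fixed $v$
\[ \sum_u q(uv)\le\sum_{j=1}^3\sum_{u\ne v}\frac{|L_j(u,v)|}{p^{2j}}\le\sum_{i\in L(v)}\frac{|V_i|}{p^{2j(i)}}<n. \]

The digits of $r(uv)$ are divided between the two bodies as follows.
\begin{center}
\begin{tabular}{l@{\qquad}c@{\qquad}l}
\hline
Pair & Digits & Division\\
\hline
one short end & 6 & 4 to the short end, 2 to the long end\\
two long ends, type 1 & 2 & both to an end where it is not the entry\\
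two long ends, type 2 & 4 & 2 to each end\\
two long ends, type 3 & 6 & 3 to each end\\
\hline
\end{tabular}
\end{center}
The second row is possible by Lemma \ref{lem:entry}. The share of the endpoint with the smaller name consists of the leading digits. For each $u\neq v$, in order of names, the header of $v$ records whether $uv$ is long at $v$ and how many of its digits $v$ holds. This takes $O(n)$ more bits, and the header now determines how the body is divided into fields.

\smallskip
\emph{Step 3: reading two labels.} From the labels of $u$ and $v$ we recover $r(uv)$. If one end is short, this number selects $\tau(t(uv))$ from the list of the other end. If both ends are long, the number of digits gives $j$. We intersect the two lists, keep the times of type $j$, and find $\tau(t(uv))$ in position $q(uv)p^{2j}+r(uv)$. This rule does not depend on $d$, so it defines a labeling scheme.

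\smallskip
\emph{Step 4: counting the digits.} Consider a run of $v$ with $m$ pairs. Charge to it the digits that $v$ holds for its starting time and for its pairs.

A short run is charged $4$ digits. In a long run each pair is charged at most $3$. So a run that contains level $1$ is charged at most $6+3m$, and $v$ has at most one such run.

It remains to consider a long run starting at $i\ge2$. Here $m\ge2$. Besides its entry, the run has a second pair of level $i$ or $i+1$. Both pairs have type at most $h=h(i)$, and we claim that together they are charged at most $2h$ digits. If $h\ge2$, each is charged at most $h$. If $h=1$, the entry has type $1$ and, by Lemma \ref{lem:entry}, two long ends. It is therefore charged nothing, while the second pair is charged at most $2$. This proves the claim. The whole run is then charged at most
\[ (8-2h)+2h+3(m-2)\le4m. \]

The runs of $v$ have $n-1$ pairs in all, so its body has at most $4(n-1)+6=4n+2$ digits. \qed
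\end{proof}

\section{Tie-Free Metrics and Universal Channels}\label{sec:free}

Without ties we can reach the counting bound. Instead of the earliest schedule, we use one that is spread out as much as possible.

Let $d$ be tie-free, and let $t$ be a schedule of $d$ with values in $(0,1)$. The $n-1$ times of the pairs at a point $v$ cut $[0,1]$ into $n$ intervals, the \emph{gaps} of $v$. There are $n^2$ gaps in all. Their lengths are affine functions of $t$, and the schedules with values in $(0,1)$ form the bounded open polyhedron on which all these functions are positive. Their product vanishes on the boundary, and so attains its maximum inside. We fix a maximizer $t$.\footnote{This is the analytic center of the polyhedron, in the sense of Sonnevend \cite{Son}.}

For a pair $e$ and a point $v\in e$, let $a_{v,e}$ and $b_{v,e}$ be the lengths of the gaps of $v$ just before and just after $t(e)$. Let $\lambda_{v,e}$ be the smaller of the two, and $\Lambda_{v,e}$ the larger.

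\begin{lemma}\label{lem:center}
For every pair $e=uv$,
\begin{equation}\label{eq:balance}
\frac1{\lambda_{u,e}}-\frac1{\Lambda_{u,e}}=\frac1{\lambda_{v,e}}-\frac1{\Lambda_{v,e}}.
\end{equation}
An interval of length $\delta$ contains at most $n^2\delta$ gaps, counted over all points. In particular, every gap has length at least $n^{-2}$.
\end{lemma}

\begin{proof}
Differentiating the logarithm of the product with respect to $t(e)$ gives
\begin{equation}\label{eq:flow}
\frac1{a_{u,e}}+\frac1{a_{v,e}}=\frac1{b_{u,e}}+\frac1{b_{v,e}}.
\end{equation}
Hence $|1/a_{u,e}-1/b_{u,e}|=|1/a_{v,e}-1/b_{v,e}|$, which is \eqref{eq:balance}.

If $x\in(0,1)$ is not a value of $t$, let $g_v(x)$ be the length of the gap of $v$ containing $x$, and put $F(x)=\sum_v1/g_v(x)$. Pairs with the same time are disjoint, so by \eqref{eq:flow} the step function $F$ has no jumps. Each gap contributes $1$ to $\int_0^1F$. Therefore $F$ is constant and equal to $n^2$. The number of gaps inside an interval is at most the integral of $F$ over its intersection with $(0,1)$. \qed
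\end{proof}

A \emph{dyadic interval} is a subset of $[0,1)$ of the form $[m2^{-h},(m+1)2^{-h})$, with $m$ and $h$ integers. Any two are nested or disjoint. For $v\in e$, let $I_{v,e}$ be the dyadic interval such that
\[ t(e)\in I_{v,e},\qquad \lambda_{v,e}/2<|I_{v,e}|\le\lambda_{v,e}. \]
It contains the time of no other pair at $v$, so the $n-1$ intervals of $v$ are disjoint. For $e=uv$, let $t'(e)$ be the left endpoint of $I_{u,e}\cap I_{v,e}$. Since $t'(e)$ lies in both intervals, $t'$ is again a schedule of $d$.

Each point will store its intervals, and a pointer will tell which two belong to a given pair.

\begin{definition}
A \emph{meeting} of distinct points $u$ and $v$ consists of an interval $I$ of $v$ and an interval $I'$ of $u$ that intersect. Its \emph{size} is $\max\{|I|,|I'|\}$. We put
\[ Z(uv)=\sum_{\text{meetings of $u$ and $v$}}\frac1{n^2\cdot\text{size}}. \]
\end{definition}

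\begin{lemma}\label{lem:meet}
For every $v$ we have $\sum_{u\ne v}Z(uv)\le 20n(\log n+1)$.
\end{lemma}

\begin{proof}
Fix an interval $I$ of $v$ and a size $\delta\ge|I|$. Let $K$ be the dyadic interval of length $\delta$ containing $I$. If $I$ and $I_{u,e}$ form a meeting of size $\delta$, then $I_{u,e}\subseteq K$. So $t(e)\in K$ and $\lambda_{u,e}<2\delta$. Thus a gap of $u$ adjacent to $t(e)$ lies in the interval of length $5\delta$ with the same center as $K$.

By Lemma \ref{lem:center} there are at most $5n^2\delta$ such gaps, and each arises from at most two choices of $(u,e)$. Hence $I$ and $\delta$ contribute at most $10$ to the sum. There are fewer than $n$ choices of $I$. There are at most $2\log n+2$ choices of $\delta$, because it is a power of $2$ in $(n^{-2}/2,1]$. \qed
\end{proof}

List the meetings of $u$ and $v$ by increasing size, and those of equal size from left to right according to their intersections, which are disjoint. For $e=uv$, let $r(e)\ge1$ be the position in this list of the meeting formed by $I_{u,e}$ and $I_{v,e}$.

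\begin{lemma}\label{lem:cost}
For every $v$,
\[ \sum_{e\ni v}\log\Big(\frac{\Lambda_{v,e}}{\lambda_{v,e}}\,r(e)\Big)\le n\log n+O(n\log\log n). \]
\end{lemma}

\begin{proof}
Let $e=uv$, and omit $e$ from the subscripts. A meeting is determined by its smaller interval and the point that owns it, so $r(e)\le2n$. Also, the first $r(e)$ meetings have size at most $\max\{\lambda_u,\lambda_v\}$, so
\[ r(e)\le n^2\max\{\lambda_u,\lambda_v\}\,Z(e). \]
If $\lambda_u\le2\lambda_v$, this gives $(\Lambda_v/\lambda_v)\,r(e)\le2n^2\Lambda_vZ(e)$. If $\lambda_u>2\lambda_v$, then \eqref{eq:balance} gives $1/\lambda_v-1/\Lambda_v<1/(2\lambda_v)$. In that case $\Lambda_v<2\lambda_v$, and $(\Lambda_v/\lambda_v)\,r(e)\le4n$. In both cases,
\[ \frac{\Lambda_{v,e}}{\lambda_{v,e}}\,r(e)\le4n\,(1+n\Lambda_{v,e})\,(1+Z(e)). \]
Now average over the $n-1$ pairs at $v$. Since $\sum_{e\ni v}\Lambda_{v,e}\le2$, the average of $1+n\Lambda_{v,e}$ is $O(1)$. By Lemma \ref{lem:meet}, the average of $1+Z(e)$ is $O(\log n)$. The result follows from the concavity of the logarithm. \qed
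\end{proof}

\begin{theorem}\label{teo:free}
We have $\log\M_0(n)=\frac12\,n\log n+O(n\log\log n)$.
\end{theorem}

\begin{proof}
By Propositions \ref{pro:labels} and \ref{pro:count}, it suffices to construct labels with this many bits. A label will consist of $O(n)$ binary strings of length $O(\log n)$. Each string is preceded by its length, at a total cost of $O(n\log\log n)$ bits. The first string is the name $v$.

Next we describe the intervals of $v$. Let $e_1,\dots,e_{n-1}$ be its pairs in order of time, and abbreviate $I_{v,e_i}$ to $I_i$, and similarly for $a$, $b$, $\lambda$ and $\Lambda$. Each length $|I_i|$ is one of $O(\log n)$ powers of $2$, and so takes $O(\log\log n)$ bits. Let $x_i$ be the left endpoint of $I_i$, and let $x_0=0$. For $i\ge2$ we have $|I_{i-1}|\le b_{i-1}=a_i$. Hence, for all $i$,
\[ 0<t(e_i)-x_{i-1}\le2a_i. \]
Number the dyadic intervals of length $|I_i|$ from left to right, starting with the one that contains $x_{i-1}$. The number of $I_i$ is at most $2a_i/|I_i|+2\le6a_i/\lambda_i$, and we store it. These data determine $I_1,\dots,I_{n-1}$ successively.

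Since $\lambda_i\Lambda_i=a_ib_i$ and $b_i=a_{i+1}$,
\[ \prod_{i}\Big(\frac{a_i}{\lambda_i}\Big)^2=\prod_i\frac{a_i}{b_i}\cdot\frac{\Lambda_i}{\lambda_i}=\frac{a_1}{b_{n-1}}\prod_i\frac{\Lambda_i}{\lambda_i}\le n^2\prod_i\frac{\Lambda_i}{\lambda_i}. \]
So the intervals take at most $\frac12\sum_i\log(\Lambda_i/\lambda_i)+O(n\log\log n)$ bits.

Finally, for each pair $e$, cut the binary expansion of $r(e)$ into two strings of length at most $\frac12\log r(e)+1$. Give the first to the endpoint with the smaller name, and the second to the other. The label of $v$ lists its strings in order of the name of the other endpoint.

From the labels of $u$ and $v$ we recover $r(uv)$ and the list of meetings. These give $I_{u,uv}$ and $I_{v,uv}$, and hence $t'(uv)$. We thus have a labeling scheme. By Lemma \ref{lem:cost}, the length of the label of $v$ is at most
\[ \frac12\sum_{e\ni v}\log\Big(\frac{\Lambda_{v,e}}{\lambda_{v,e}}\,r(e)\Big)+O(n\log\log n)\le\frac12\,n\log n+O(n\log\log n). \]
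\qed
\end{proof}

A channel need not be symmetric, so the two ends of a pair need not agree on its length. Ties then cost only $O(n)$ extra bits.

\begin{theorem}\label{teo:channel}
We have $\log\Ch(n)=\frac12\,n\log n+O(n\log\log n)$.
\end{theorem}

\begin{proof}
The lower bound is Proposition \ref{pro:count}. Let $P$ be matched to a metric $d$. Sort all pairs by $d$, breaking ties arbitrarily, and let $d'$ be a tie-free metric that orders the pairs in this way. Label the points for $d'$ as in Theorem \ref{teo:free}. To the label of $v$ append $n-2$ bits, of which the $i$th tells whether $e_i$ and $e_{i+1}$ have the same length under $d$. Call the result $\ell(v)$.

For $x\ne v$, the labels $\ell(x)$ and $\ell(v)$ determine $I_{v,xv}$, and so the index $i$ with $xv=e_i$. With the new bits they determine the number
\[ \rho(\ell(x),\ell(v))=\big|\{d(y,v): 0<d(y,v)\le d(x,v)\}\big|, \]
by a rule that does not depend on $d$. Let $U$ be the set of all labels that occur. Put $\rho=n$ on the ordered pairs of labels that never occur together, and define $Q$ by \eqref{eq:channel}. Then
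\[ Q(\ell(v)|\ell(x))>Q(\ell(v)|\ell(y))\iff d(x,v)<d(y,v). \]
This includes the cases $x=v$ and $y=v$, because each diagonal entry of $Q$ is larger than all off-diagonal entries. So $Q$ contains the decoder of $P$. \qed
\end{proof}

There are at most $\Ch(n)^n$ classes of metrics over $[n]$. With the proof of Proposition \ref{pro:count}, this gives the estimate $2^{(\frac12+o(1))n^2\log n}$ quoted in the Introduction. Comparing Theorems \ref{teo:main} and \ref{teo:channel} gives the cost of metrization.

\begin{corollary}
Consider the channels that contain the decoders of all metrizable channels over $[n]$. The smallest metrizable one has $n^{(\frac16+o(1))n}$ times as many symbols as the smallest one. In particular, for large $n$, no smallest one is metrizable.
\end{corollary}

\section{Translation Invariant Metrics}\label{sec:linear}

For translation invariant metrics over $\F_2^k$, the embeddings of \cite{DF} are linear. If the Hamming weight may be replaced by any other weight, counting gives the right dimension to first order, even with ties.

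\begin{proposition}
Let $N(k)$ be the least $N$ for which some translation invariant metric over $\F_2^N$ contains every translation invariant metric over $\F_2^k$ by means of a linear map. Then
\[ \frac{\log\big((2^k-1)!\big)}{k}\le N(k)<2^k+2k, \]
and so $N(k)=(1+O(1/k))\,2^k$.
\end{proposition}

\begin{proof}
Each of the $(2^k-1)!$ orderings of the nonzero vectors is induced by a weight with nonzero values in $[1,2]$. Each of the $2^{kN}$ linear maps serves at most one ordering. This gives the lower bound.

Identify $\F_2^k$ with a field. Any $k$ consecutive powers of a primitive element are linearly independent. So the nonzero vectors split into independent sets $G_1,\dots,G_g$, where $g=\lceil(2^k-1)/k\rceil$. Write $\langle y\rangle$ for the integer with binary expansion $y\in\F_2^k$. Define a weight on $(\F_2^k)^{g+1}$ by
\[ W(x,y_1,\dots,y_g)=1+2^{-k}\langle y_i\rangle\quad\text{if }x\in G_i, \]
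with $W(0)=0$ and $W=1$ on the other vectors that have $x=0$. Its nonzero values lie in $[1,2]$, so it defines a translation invariant metric.

Given the weight $\omega$ of a metric over $\F_2^k$, let $R(x)<2^k$ be the number of distinct values of $\omega$ below $\omega(x)$. By independence, there are linear maps $A_i:\F_2^k\to\F_2^k$ with $\langle A_ix\rangle=R(x)$ for $x\in G_i$. The linear map $f(x)=(x,A_1x,\dots,A_gx)$ satisfies $W(f(x))=1+2^{-k}R(x)$ for $x\ne0$, and hence satisfies \eqref{eq:contain}. The dimension is $k(g+1)<2^k+2k$. \qed
\end{proof}

\section{Future Work}

The following questions remain open.
\begin{itemize}
\item By Theorem \ref{teo:main}, $\M(n)^{3/(2n)}/n$ stays between two positive constants. Does it converge?
\item Can the error terms in Theorems \ref{teo:free} and \ref{teo:channel} be reduced to $O(n)$?
\item How does the constant grow from $\frac12$ to $\frac23$ with the number of ties allowed at each point?
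\item Is there a translation invariant metric over $\F_2^N$, with $N=(\frac23+o(1))\,n\log n$, that contains every metric over $[n]$?
\end{itemize}

\begin{thebibliography}{99}

\bibitem{Alon} N. Alon, Asymptotically optimal induced universal graphs, Geom. Funct. Anal. 27 (2017), 1--32.

\bibitem{BD} J. D. Baron and R. W. R. Darling, $K$-nearest neighbor approximation via the friend-of-a-friend principle, arXiv:1908.07645.

\bibitem{BL} Y. Bilu and N. Linial, Monotone maps, sphericity and bounded second eigenvalue, arXiv:math/0401293.

\bibitem{BEGS} M. Bonamy, L. Esperet, C. Groenland and A. Scott, Optimal labelling schemes for adjacency, comparability, and reachability, arXiv:2012.01764.

\bibitem{CF} P. Cartier and D. Foata, Probl\`emes combinatoires de commutation et r\'earrangements, Lecture Notes in Math. 85, Springer, 1969.

\bibitem{CI} V. Chatziafratis and P. Indyk, Dimension-accuracy tradeoffs in contrastive embeddings for triplets, terminals \& top-$k$ nearest neighbors, arXiv:2312.13490.

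\bibitem{DF} R. G. L. D'Oliveira and M. Firer, Channel metrization, arXiv:1510.03104.

\bibitem{DF2} R. G. L. D'Oliveira and M. Firer, Minimum dimensional Hamming embeddings, Adv. Math. Commun. 11 (2017), doi:10.3934/amc.2017029.

\bibitem{Elias} P. Elias, Efficient storage and retrieval by content and address of static files, J. ACM 21 (1974), 246--260.

\bibitem{EGG} L. Esperet, C. Gavoille and C. Groenland, Isometric universal graphs, arXiv:2103.08570.

\bibitem{FW} M. Firer and J. L. Walker, Matched metrics and channels, IEEE Trans. Inf. Theory 62 (2016), 1150--1156.

\bibitem{GPPR} C. Gavoille, D. Peleg, S. P\'erennes and R. Raz, Distance labeling in graphs, J. Algorithms 53 (2004), 85--112.

\bibitem{HH} H. Hatami and P. Hatami, The implicit graph conjecture is false, Proc. FOCS 2022.

\bibitem{KNR} S. Kannan, M. Naor and S. Rudich, Implicit representation of graphs, SIAM J. Discrete Math. 5 (1992), 596--603.

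\bibitem{Moon} J. W. Moon, On minimal $n$-universal graphs, Proc. Glasgow Math. Assoc. 7 (1965), 32--33.

\bibitem{Son} G. Sonnevend, An ``analytical centre'' for polyhedrons and new classes of global algorithms for linear (smooth, convex) programming, Lecture Notes in Control and Inform. Sci. 84, Springer, 1986.

\end{thebibliography}

\end{document}
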